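\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, a4wide, enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{rem}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\Box$\medskip}
\newenvironment{remark}{\begin{rem}\em}{\end{rem}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\scp}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\Sup}{Sup}
\DeclareMathOperator*{\Inf}{Inf}
\DeclareMathOperator*{\avg}{avg}

\title{Lagrange duality and the rank of multipliers\\ in piecewise convex vector optimization}
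\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
For convex vector optimization problems under Slater's condition, Hern\'andez, L\"ohne,
Rodr\'iguez-Mar\'in and Tammer obtain strong duality with vectors, that is, with operators of rank
at most one, as dual variables. We determine how much of the dual value is lost by restricting
positive multipliers to rank $r$ when the problem consists of $k$ convex pieces. The problems
considered are feasible, have finite-dimensional objective and constraint spaces, and have objective
values in the unit order interval. For the componentwise ordering, the worst loss over all
dimensions is, up to absolute constants, $r^{-2}$ for $k=3$ and $\min\{1,k/r\}$ for $k\ge4$. For
general cones the worst loss does not decay at all. For every large $q$ we construct a polyhedral
cone in $\R^q$, ordering both objective and constraints, and a linear problem on a union of three
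polytopes, such that one positive operator gives strong duality, while all positive operators of
rank less than $q$ together leave a gap bounded below by an absolute constant.
\end{abstract}

\section{Introduction}

Lagrange duals of vector and set-valued problems can be built from several kinds of dual variables.
The classical choice is a positive operator from the constraint space to the objective space
(cf.\ Corley \cite{Cor}, Luc \cite{Luc}, Dinh and Long \cite{DL}). L\"ohne \cite{Loe} and
Hern\'andez, L\"ohne, Rodr\'iguez-Mar\'in and Tammer \cite{HLRT} use a vector $u^*$, which acts as
the operator $\scp{u^*,\cdot}c$ for a fixed interior point $c$ of the ordering cone. Hamel and
L\"ohne \cite{HL} use pairs of vectors; see \cite{HHLRS} for a survey. A main point of \cite{HLRT}
is that, under convexity and Slater's condition, vectors already give strong duality, so that
nothing is gained by admitting all positive operators.

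Without convexity, operators are useful. Dunbar, Sinha and Schaefer \cite{DSS} showed that matrix
multipliers can bound a multiobjective integer program more tightly than its convex hull relaxation.
Brun, Perini, Sinha and Schaefer \cite{BPSS} compared these bounds further and found sparse
multipliers that are tight at supported solutions. Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM}
treat nonconvex problems by passing from operators to convex processes. These papers do not estimate
the loss caused by a restriction on the rank, and we know of no published estimate of this kind.

In the scalar case every multiplier has rank at most one. With several objectives, a multiplier of
rank at most $r$ leads to the Lagrangian
\[ F(x)+\scp{u_1^*,G(x)}c_1+\dots+\scp{u_r^*,G(x)}c_r , \]
written here for single-valued data. Thus the rank counts the vectors that are used as dual
variables, the directions $c_i$ being free. If $d_r$ is the dual value obtained from the positive
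multipliers of rank at most $r$, then
\[ \bar d\preccurlyeq d_1\preccurlyeq d_2\preccurlyeq\dots\preccurlyeq\tilde d\preccurlyeq\bar p, \]
where $\bar d$ and $\tilde d$ are the values of the vector dual and the operator dual of
\cite{HLRT}, and $\bar p$ is the primal value. One may hope that the reduction from operators to
vectors survives a mild loss of convexity, at least approximately and with a few more vectors.

In this paper we settle this question for problems that consist of $k$ convex pieces, such as convex
problems with a few binary variables. We consider feasible problems with finite-dimensional
objective and constraint spaces and objective values between $-c$ and $c$, and we measure gaps by
translation along $c$. The answer depends on the cones.
\begin{enumerate}[(i)]
\item For the componentwise ordering, with $c=(1,\dots,1)$, the largest possible gap between $d_r$
and $\tilde d$, over all dimensions and all constraint cones, has the order $r^{-2}$ for $k=3$ and
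$\min\{1,k/r\}$ for $k\ge4$. The upper and lower bounds match up to absolute constants
(Theorem \ref{th_orthant}).
\item If objective and constraints may be ordered by an arbitrary polyhedral cone in $\R^q$, then
already for three pieces the gap between $d_{q-1}$ and $d_q=\bar p$ can exceed a positive constant
that does not depend on $q$ (Theorem \ref{th_main}). So the rank cannot be lowered even by one, not
even approximately.
\end{enumerate}
The examples have linear data, polytopes as pieces and a Slater point, and a single positive
operator attains the whole primal value. Three is the least number of pieces for which (ii) can hold
(Remark \ref{rem_two}).

The lower bounds reduce to a question of Korovkin type \cite{Kor}: what can be said about a positive
operator that almost fixes a few given elements? The quadratic test function used for (i) is
Korovkin's, and bounds of order $r^{-2}$ for positive operators of finite rank go back to him and to
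Videnskii \cite{Vid}. In our setting the given elements may themselves be perturbed, and as a result
the exponent in (i) is the same for all $k\ge4$. For (ii) we construct norms on $\R^n$ in which a
contraction whose first two diagonal entries are close to $1$ is close to the identity, uniformly in
$n$. The construction adapts the comparison of traces by which Enflo \cite{Enf} solved the
approximation problem, in the form given by Davie \cite{Dav}.

Section 2 fixes the notation and introduces the test problems behind all lower bounds. Section 3
deals with the componentwise ordering and Section 4 with general polyhedral cones.

\section{Preliminaries}

\subsection{Infimal sets and gaps}

Let $Y=\R^q$ be ordered by a closed convex pointed cone $C$, and fix $c\in\Int C$. We identify $Y$
with its dual space, write $|\cdot|$ for the Euclidean norm and $C^+$ for the positive dual cone,
and set
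\[ B:=\{\lambda\in C^+\mid\scp{\lambda,c}=1\},\qquad
   \sigma(y):=\max_{\lambda\in B}\scp{\lambda,y}=\min\{t\in\R\mid y\le tc\}. \]
The function $\sigma$ is the usual nonlinear scalarization \cite{GW}. We equip $Y$ with the norm
$\|y\|:=\max\{\sigma(y),\sigma(-y)\}$, whose unit ball is the order interval $[-c,c]$. Its dual norm
is denoted by $\|\cdot\|_*$.

For $A\subseteq Y$ let $\Cl_+A:=\cl(A+C)$. The infimal set $\Inf A$ consists of the weakly minimal
points of $\Cl_+A$, with the conventions $\Inf A=\{-\infty\}$ if $\Cl_+A=Y$ and
$\Inf\emptyset=\{+\infty\}$. One puts $\Cl_+\{-\infty\}=Y$ and $\Cl_+\{+\infty\}=\emptyset$. Then
$\Cl_+\Inf A=\Cl_+A$, and the infimal sets form a complete lattice under the relation
\[ A\preccurlyeq A'\ :\iff\ \Cl_+A\supseteq\Cl_+A', \]
see \cite{Loe} or \cite[Proposition 2.1, Theorem 2.3]{HLRT}. The supremum of a family $(A_i)$ in
this lattice is written $\Sup\bigcup_iA_i$. Its upper closure is $\bigcap_i\Cl_+A_i$.

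We describe an infimal set $A$ by the function
\[ h_A(y):=\inf\{t\in\R\mid y+tc\in\Cl_+A\}. \]
Then $A\preccurlyeq A'$ means $h_A\le h_{A'}$, and suprema in the lattice correspond to pointwise
suprema of these functions. For $A\preccurlyeq A'$ we define
\[ \gap(A,A'):=\inf\{\eps\ge0\mid A'\preccurlyeq A+\eps c\}
             =\inf\{\eps\ge0\mid h_{A'}\le h_A+\eps\}. \]

\subsection{Lagrange duality with multipliers of bounded rank}

Let $U=\R^m$ be ordered by a closed convex pointed cone $D$ with nonempty interior. Let $X$ be a
subset of a linear space, and let $F:X\rightrightarrows Y$ and $G:X\rightrightarrows U$ have
nonempty values. The primal problem is
\begin{equation}\label{P}\tag{P}
 \bar p:=\Inf\bigcup_{x\in S}F(x),\qquad S:=\{x\in X\mid G(x)\cap-D\ne\emptyset\}.
\end{equation}
This is the problem of \cite{HLRT} if $F$ is given the value $\{+\infty\}$ outside $X$. Let $\LL_+$
be the set of linear maps $T:U\to Y$ with $T(D)\subseteq C$, and put
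\[ \Phi(T):=\Inf\bigcup_{x\in X}\bigl(F(x)+T(G(x))\bigr),\qquad
   \tilde d:=\Sup\bigcup_{T\in\LL_+}\Phi(T),\qquad
   d_r:=\Sup\bigcup_{\substack{T\in\LL_+\\ \rank T\le r}}\Phi(T). \]
By \cite[Section 4]{HLRT}, the value $\bar d$ of the vector dual is the supremum over the operators
$\scp{u^*,\cdot}c$ with $u^*\in D^+$. Hence $\bar d\preccurlyeq d_1$.

With $Q:=\bigcup_{x\in X}F(x)\times G(x)$ we have
\[ \psi(T,y):=h_{\Phi(T)}(y)=\inf_{(z,u)\in Q}\sigma(z+Tu-y),\qquad \psi(T,y+tc)=\psi(T,y)-t. \]
Weak duality, $\tilde d\preccurlyeq\bar p$, holds because $z+Tu\le z$ for $u\in-D$.

\begin{definition}
Problem \eqref{P} {\em has $k$ convex pieces} if $X=X_1\cup\dots\cup X_k$ with convex, not
necessarily distinct sets $X_j$, on each of which $F$ is $C$-convex and $G$ is $D$-convex. It is
{\em normalized} if $S\ne\emptyset$ and $F(x)\subseteq[-c,c]$ for all $x\in X$.
\end{definition}

We write $Q_j:=\bigcup_{x\in X_j}F(x)\times G(x)$. The convexity assumptions imply that
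$Q_j+C\times D$ is convex, and this is all we use. In a normalized problem any two objective values
satisfy $z\le z'+2c$. Therefore
\begin{equation}\label{eq_trivial}
 \gap(d_r,\tilde d)\le\gap(\Phi(0),\bar p)\le2 .
\end{equation}

\begin{lemma}\label{lem_cert}
Let \eqref{P} have $k$ convex pieces, and let $T\in\LL_+$, $y\in Y$, $t\in\R$. Then
$\psi(T,y)\ge t$ if and only if there are $\lambda_1,\dots,\lambda_k\in B$ with
\[ \scp{\lambda_j,z+Tu-y}\ge t\qquad\text{for all }(z,u)\in Q_j,\ j=1,\dots,k. \]
\end{lemma}
\begin{proof}
The condition is sufficient by the definition of $\sigma$. Conversely, the set
$\{z+Tu\mid(z,u)\in Q_j\}+C$ is a linear image of $Q_j+C\times D$, since $T(D)\subseteq C$. So it is
convex. If $\psi(T,y)\ge t$, it does not meet $y+tc-\Int C$. A separating functional belongs to
$C^+\setminus\{0\}$ and can be scaled to lie in $B$.
\end{proof}

\begin{remark}\label{rem_two}
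For $k=1$ the lemma allows us to replace $T$ by $\scp{T^\top\lambda_1,\cdot}c$, so
$\bar d=\tilde d$. For $k=2$ and polyhedral $C$, let
$\pi y:=(\scp{\lambda_1,y},\scp{\lambda_2,y})$. The cone $\pi(C)\subseteq\R^2_+$ is generated by one
or two linearly independent vectors $\pi c_i$ with $c_i\in C$. If $J$ is the linear map on $\pi(Y)$
with $J\pi c_i=c_i$, then $T':=J\pi T$ is positive and $\pi T'=\pi T$. Hence $d_2=\tilde d$. Our
subject therefore begins with three pieces.
\end{remark}

\subsection{Test problems}

The {\em test problem} of $\lambda_1,\dots,\lambda_k\in B$ is given by $U=Y$, $D=C$ and
\[ X_j:=\{(w,u)\in Y\times Y\mid \|w\|\le\tfrac12,\ \|u\|\le\tfrac12,\ \scp{\lambda_j,w}=0\},
   \qquad F(w,u):=w-u,\quad G(w,u):=u. \]
It is normalized and has $k$ convex pieces, which are polytopes if $C$ is polyhedral. The point
$(0,-c/2)$ is a Slater point and belongs to every piece. The identity is denoted by $I$.

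\begin{lemma}\label{lem_test}
The test problem satisfies $\Phi(I)=\tilde d=\bar p$ and $h_{\bar p}(0)=0$. If $T\in\LL_+$ and
$\psi(T,0)\ge-\eps$, then there are $\mu_1,\dots,\mu_k\in B$ with
\[ \|\mu_j-\lambda_j\|_*\le4\eps,\qquad\|T^\top\mu_j-\lambda_j\|_*\le6\eps . \]
\end{lemma}
\begin{proof}
Let $W$ be the set of first components of points of $X$. Since $F+G=w$, we have $\Phi(I)=\Inf W$.
Moreover $W\subseteq F(S)\subseteq W+C$, so $\bar p=\Inf W$. Weak duality gives $\tilde d=\bar p$.
As $0\in W$ and $\sigma\ge0$ on $W$, we get $h_{\bar p}(0)=0$.

Lemma \ref{lem_cert} yields $\mu_j\in B$ with $\scp{\mu_j,w+(T-I)u}\ge-\eps$ on $X_j$. Taking $u=0$
shows that $|\scp{\mu_j,w}|\le2\eps\|w\|$ whenever $\scp{\lambda_j,w}=0$. Thus, for $y\in Y$,
\[ |\scp{\mu_j-\lambda_j,y}|=\bigl|\scp{\mu_j,\,y-\scp{\lambda_j,y}c}\bigr|\le4\eps\|y\|. \]
Taking $w=0$ shows that $\|T^\top\mu_j-\mu_j\|_*\le2\eps$, and the second estimate follows.
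\end{proof}

\section{Sharp rates for the componentwise ordering}

In this section $C=\R^q_+$ and $c=(1,\dots,1)$. Then $\|\cdot\|=\|\cdot\|_\infty$,
$\|\cdot\|_*=\|\cdot\|_1$, and $B$ is the set of probability vectors. We determine the order of
\[ \gamma(k,r):=\sup\ \gap(d_r,\tilde d), \]
where the supremum is over all $q$, $m$ and $D$ and all normalized problems with $k$ convex pieces.
We first reduce the upper bounds to a question about nonnegative matrices.

\begin{definition}
A number $\delta\ge0$ is {\em $(k,r)$-admissible} if, for every $q$ and all probability vectors
$\lambda_1,\dots,\lambda_k\in\R^q$, there are $\mu_1,\dots,\mu_k\in\R^q_+$ and a nonnegative
$q\times q$ matrix $A$ with at most $r$ nonzero columns such that
\[ A\mu_j=\lambda_j\quad\text{and}\quad\|\mu_j-\lambda_j\|_1\le\delta\qquad(j=1,\dots,k). \]
\end{definition}

\begin{lemma}\label{lem_transfer}
If $\delta$ is $(k,r)$-admissible, then $\gamma(k,r)\le16\delta$.
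\end{lemma}
\begin{proof}
By \eqref{eq_trivial} we may assume $\delta\le1/8$. Let $T\in\LL_+$ and $y\in Y$ satisfy
$\psi(T,y)\ge0$. We find $T'\in\LL_+$ with at most $r$ nonzero rows and $\psi(T',y)\ge-4\delta$.
Translating $y$ along $c$ then gives $h_{\tilde d}\le h_{d_r}+4\delta$, as required.

If $y_i\le-1$ for some $i$, take $T'=0$. Otherwise let $s_i:=\max\{1,y_i/2\}$, and let $\Delta$ be
the diagonal matrix with entries $1/s_i$. For $\|z\|\le1$ we have
\begin{equation}\label{eq_scale}
 \|\Delta(z-y)\|\le3,\qquad\text{and}\qquad y_i-z_i\ge s_i\quad\text{if }y_i>2 .
\end{equation}
Rescaling the vectors from Lemma \ref{lem_cert}, we obtain probability vectors $\lambda_j$ with
$\scp{\lambda_j,\Delta(z+Tu-y)}\ge0$ on $Q_j$. Choose $\mu_j$ and $A$ for these vectors and put
$T_1:=\Delta^{-1}A^\top\Delta T$. This operator is positive and has at most $r$ nonzero rows. For
$(z,u)\in Q_j$,
\[ \scp{\mu_j,\Delta(z+T_1u-y)}
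   =\scp{\mu_j-\lambda_j,\Delta(z-y)}+\scp{\lambda_j,\Delta(z+Tu-y)}\ge-3\delta . \]
Since $\mu_j\ge0$ and $\|\mu_j\|_1\ge7/8$, there is an index $i$, depending on $(z,u)$, with
$(z+T_1u-y)_i\ge-4\delta s_i$.

Let $T'$ arise from $T_1$ by doubling every row $l$ with $y_l>2$. If $y_i\le2$, then $s_i=1$ and
$(z+T'u-y)_i\ge-4\delta$. If $y_i>2$, then \eqref{eq_scale} gives
$(T_1u)_i\ge y_i-z_i-s_i/2\ge(y_i-z_i)/2$, so $(z+T'u-y)_i\ge0$. Hence $\psi(T',y)\ge-4\delta$.
\end{proof}

\begin{lemma}\label{lem_kr}
For $r\ge2k$ the number $3k/r$ is $(k,r)$-admissible.
\end{lemma}
\begin{proof}
If $q\le r$, take $A=I$ and $\mu_j=\lambda_j$. Otherwise consider the polytope
\[ \Bigl\{x\in[0,1]^q\ \Big|\ \sum_ix_i=2k,\ \ \scp{\lambda_j,x}=2k/q\ \ (j=1,\dots,k)\Bigr\}, \]
which contains $(2k/q)c$. A vertex has at most $k+1$ fractional coordinates, and their sum is less
than $k+1$. So it has at least $k$ coordinates equal to $1$, say $i_1,\dots,i_k$. Each $\lambda_j$
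has mass at most $2k/q$ on these coordinates. Let $\mu_j$ arise from $\lambda_j$ by setting the
entry $i_j$ to $k/q$ and the entries $i_l$, $l\ne j$, to zero. Then
$\|\mu_j-\lambda_j\|_1\le3k/q$, and $A:=\frac qk\sum_j\lambda_je_{i_j}^\top$ satisfies
$A\mu_j=\lambda_j$.
\end{proof}

For three pieces we remove vertices of a polygon one at a time. Greedy reductions with a similar
count are used in channel quantization \cite{KT}.

\begin{lemma}\label{lem_polygon}
For $r\ge50$ the number $17000/r^2$ is $(3,r)$-admissible.
\end{lemma}
\begin{proof}
Write the nonzero rows of the matrix with columns $\lambda_1,\lambda_2,\lambda_3$ as $w_ip_i$, where
$w_i>0$ and $p_i$ lies in the triangle $\Theta:=\conv\{e_1,e_2,e_3\}$. The weights $w_i$ add up to
$3$. We will move the points $p_i$ to points $p_i'\in\Theta$ such that $\conv\{p_i'\}$ contains all
$p_i$ and has at most $r$ vertices, and
\begin{equation}\label{eq_cost}
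 \sum_iw_i|p_i'-p_i|\le17000/r^2 .
\end{equation}
This suffices. Indeed, replace the rows $w_ip_i$ by $w_ip_i'$ and call the new columns
$\mu_1,\mu_2,\mu_3$. Every old row is a nonnegative combination of at most $r$ fixed new rows, one
for each vertex, and the coefficients form the matrix $A$.

Suppose that the convex hull $P$ of the current points has $n>r$ vertices $v_1,\dots,v_n$, in cyclic
order. For each vertex choose one of the points located there, and let $\omega_l$ be the weight of
the point chosen at $v_l$. Let $\ell_l:=|v_{l+1}-v_{l-1}|$, and let $\theta_l$ be the sum of the
exterior angles at $v_{l-1},v_l,v_{l+1}$. Then
\[ \sum_l\omega_l\le3,\qquad\sum_l\ell_l\le6\sqrt2<9,\qquad\sum_l\theta_l=6\pi<19 . \]
Hence at least $n/4>9$ indices $l$ satisfy
\[ \omega_l\le12/n,\qquad\ell_l\le36/n,\qquad\theta_l\le76/n<\pi/2 . \]
For each of the three coordinates, mark one vertex at which it is minimal on $P$. We can choose $l$
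as above such that none of $v_{l-1},v_l,v_{l+1}$ is marked.

The chord $v_{l-1}v_{l+1}$ and the prolongations of the edges $v_{l-2}v_{l-1}$ and $v_{l+2}v_{l+1}$
bound a triangle $R$ that contains $v_l$. Its angles at the chord add up to $\theta_l<\pi/2$, so its
height over the chord is at most $\ell_l\theta_l$. The set $P\cup R$ is convex and coincides with
$P$ near the marked vertices. So each coordinate has the same minimum on $P\cup R$ as on $P$, and
therefore $R\subseteq\Theta$.

Move the point chosen at $v_l$ perpendicularly away from the chord until it reaches another side of
$R$. The foot of the perpendicular lies on the chord, so the new convex hull contains $v_l$ and
hence $P$. One of $v_{l-1},v_{l+1}$ ceases to be a vertex, so the number of vertices decreases. The
weighted displacement is at most $\omega_l\ell_l\theta_l\le34000/n^3$. We repeat this until at most
$r$ vertices remain. Since $\sum_{n>r}n^{-3}\le1/(2r^2)$, we obtain \eqref{eq_cost}.
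\end{proof}

Both lower bounds come from the next lemma.

\begin{lemma}\label{lem_lower}
Let $e\in\{1,2\}$, let $n\ge2$ be even, and let $N\ge1$ and $q:=Nn$. Put $s:=n^{-1/e}$ and
$\eps:=s^2/20000$. There is a test problem in $\R^q$ with $(e+2)N$ convex pieces in which every
$T\in\LL_+$ with $\psi(T,0)\ge-\eps$ has rank greater than $q/2$.
\end{lemma}
\begin{proof}
Choose $n$ unit vectors in $\R^{e+1}$ with sum zero and mutual distances at least $s$. For $e=1$
take a regular $n$-gon. For $e=2$ choose antipodal pairs one after another. This is possible because
the part of the unit sphere of $\R^3$ within distance $\rho\le2$ of one of its points has area
$\pi\rho^2$. In both cases the points lie on such a sphere, and the same formula shows that
\begin{equation}\label{eq_count}
 \text{each point has at most $9\rho^2/s^2$ others within distance $\rho$.}
\end{equation}
Indeed, there are none if $\rho<s$. If $\rho\ge s$, the disjoint open caps of chordal radius $s/2$
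around them lie in one cap of chordal radius $3\rho/2$.

Split $\{1,\dots,q\}$ into blocks $J_1,\dots,J_N$ of size $n$, and let $(p_i)_{i\in J_b}$ be a copy
of this configuration for each $b$. Define probability vectors $\lambda^{b,0},\dots,\lambda^{b,e+1}$
that vanish outside $J_b$ by
\[ \lambda^{b,0}_i:=\frac1n,\qquad\lambda^{b,j}_i:=\frac{1+(p_i)_j}{n}
   \qquad(i\in J_b,\ j=1,\dots,e+1). \]
Consider their test problem, and let $T\in\LL_+$ satisfy $\psi(T,0)\ge-\eps$. Let $\mu^{b,j}$ be the
vectors from Lemma \ref{lem_test}. The matrix $A=(a_{il}):=T^\top$ is nonnegative. For all $i$ and
$b$ put
\[ \alpha_i^b:=n\mu_i^{b,0}\ge0,\qquad
   \pi_i^b:=n\bigl(\mu_i^{b,j}-\mu_i^{b,0}\bigr)_{j=1}^{e+1},\qquad z_i^b:=(\alpha_i^b,\pi_i^b). \]
The same expression formed with the $\lambda^{b,j}$ is $\bar z_i^b=(1,p_i)$ for $i\in J_b$ and
$\bar z_i^b=0$ otherwise. Define the errors
\[ t_i^b:=\|z_i^b-\bar z_i^b\|_1+\Bigl\|\sum_la_{il}z_l^b-\bar z_i^b\Bigr\|_1,\qquad
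   t_i:=\sum_bt_i^b . \]
Lemma \ref{lem_test} and $ns^2\le1$ give, for every $b$,
\begin{equation}\label{eq_err}
 \sum_it_i^b\le n\bigl(1+2(e+1)\bigr)(4\eps+6\eps)\le70n\eps<\tfrac14 .
\end{equation}

Call $i\in J_b$ {\em good} if $t_i\le s^2/100$ and $t_l^b\le|p_i-p_l|^2/4$ for all
$l\in J_b\setminus\{i\}$. By \eqref{eq_err}, the first condition fails for at most
$100\cdot70q\eps/s^2$ indices. By \eqref{eq_count}, a given $l\in J_b$ violates the second condition
for at most $36t_l^b/s^2$ indices $i$. So at most $136\cdot70q\eps/s^2<q/2$ indices are not good.

Let $i\in J_b$ be good, and put $g_l:=\sum_{b'}\alpha_l^{b'}-\scp{p_i,\pi_l^b}$. For $l\in J_b$ we
have
\[ g_l\ge1-\scp{p_i,p_l}-t_l^b=\tfrac12|p_i-p_l|^2-t_l^b . \]
For $l\in J_{b'}$ with $b'\ne b$ we have $g_l\ge1-t_l^{b'}-t_l^b\ge1/2$. Thus $g_i\ge-t_i$, and
$g_l\ge s^2/4$ for all $l\ne i$. On the other hand, the definition of the errors gives
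\[ \sum_la_{il}g_l\le1-\scp{p_i,p_i}+t_i=t_i . \]
With $R_i:=\sum_{l\ne i}a_{il}$ we obtain $R_is^2/4\le t_i(1+a_{ii})$, hence
$R_i\le(1+a_{ii})/25$. Moreover, \eqref{eq_err} yields
\[ \tfrac34\le\sum_la_{il}\alpha_l^b\le\tfrac54(a_{ii}+R_i). \]
If $a_{ii}\le R_i$, the first of these estimates would give $R_i\le1/24$, which contradicts the
second. So $a_{ii}>R_i$. The principal submatrix of $A$ on the good indices is strictly diagonally
dominant and therefore invertible.
\end{proof}

\begin{theorem}[componentwise ordering]\label{th_orthant}
There are absolute constants $\kappa_1,\kappa_2>0$ such that, for all $r\ge1$ and $k\ge4$,
\[ \frac{\kappa_1}{r^2}\le\gamma(3,r)\le\frac{\kappa_2}{r^2},\qquad
   \kappa_1\min\Bigl\{1,\frac kr\Bigr\}\le\gamma(k,r)\le\kappa_2\min\Bigl\{1,\frac kr\Bigr\}. \]
The lower bounds are realized by problems with $D=C=\R^q_+$, linear $F$ and $G$, polytopes as
pieces, a Slater point, and $\Phi(I)=\bar p$.
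\end{theorem}
\begin{proof}
The upper bounds follow from Lemmas \ref{lem_transfer}, \ref{lem_kr} and \ref{lem_polygon}, together
with \eqref{eq_trivial} for $r<50$ and $r<2k$, respectively.

If $q\ge2r$ in Lemma \ref{lem_lower}, then $h_{d_r}(0)\le-\eps$, whereas $h_{\tilde d}(0)=0$ by
Lemma \ref{lem_test}. So $\gap(d_r,\tilde d)\ge\eps$. For three pieces take $e=1$, $N=1$ and $n=2r$,
which gives $\eps=1/(80000r^2)$. For $k\ge4$ take $e=2$, $N=\lfloor k/4\rfloor\ge k/7$ and
$n=2\lceil r/N\rceil$. Then $\eps=1/(20000n)$ and $n\le28\max\{1,r/k\}$.
\end{proof}

\begin{remark}
The upper bounds need neither a constraint qualification nor a bound on $G$. They are reached by
attaching a vector multiplier to at most $r$ of the objectives. The lower bounds show that arbitrary
positive matrices of rank $r$ do no better in the worst case, up to a constant factor.

A convex problem with $b$ additional binary variables has $2^b$ convex pieces. Conversely, a union
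of $2^b$ polytopes can be described linearly with $b$ binary variables, by placing the polytopes
over the vertices of $[0,1]^b$ and taking the convex hull. So for normalized problems with $b\ge2$
binary variables and small $\eps$, the rank needed in the worst case to come within $\eps$ of the
operator dual has the exact order $2^b/\eps$.
\end{remark}

\section{A gap independent of the dimension for polyhedral cones}

We now show that no bound tending to zero with $r$ holds for general cones. The main work is the
construction of a suitable norm on $\R^n$.

Let $\nu$ be a sufficiently large power of two, which will not depend on $n$. Every sufficiently
large $n$ can be written as $n=n_0+\dots+n_L$ with $L\ge3$ and
\[ n_0=2,\qquad n_l=2^l\nu\quad(1\le l<L),\qquad 2^L\nu\le n_L<3\cdot2^L\nu . \]
Note that $n\le2n_L$. We split the coordinates into consecutive blocks of these sizes, so that
$\R^n=H_0\oplus\dots\oplus H_L$, and let $P_l$ be the orthogonal projection onto $H_l$. The
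arithmetic mean over a finite set is denoted by $\avg$. The use of random characters in the next
lemma follows Davie \cite{Dav}.

\begin{lemma}\label{lem_frames}
There are disjoint finite sets $\Gamma_0,\dots,\Gamma_{L-1}$ and Euclidean unit vectors
$\xi_g\in H_l$ and $\eta_g\in H_{l+1}$, for $g\in\Gamma_l$, with the following properties.
\begin{enumerate}[(i)]
\item For $0\le l<L$,
\[ \avg_{g\in\Gamma_l}\xi_g\xi_g^\top=\frac{P_l}{n_l},\qquad
   \avg_{g\in\Gamma_l}\eta_g\eta_g^\top=\frac{P_{l+1}}{n_{l+1}},\qquad
   \avg_{g\in\Gamma_l}\xi_g\eta_g^\top=0 . \]
\item For distinct $g,g'\in\Gamma_0$ we have $|\scp{\xi_g,\xi_{g'}}|\le\cos\frac{\pi}{2\nu+3}$.
\item If two different members of the list of all $\xi_g$ and $\eta_g$ with $g\notin\Gamma_0$ lie in
the same space $H_l$, then their inner product has modulus at most $n_l^{-1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma_0$ consist of the $2\nu+3$ multiples of $2\pi/(2\nu+3)$ in $[0,2\pi)$, and put
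\[ \xi_g:=(\cos g,\sin g),\qquad\eta_g:=\nu^{-1/2}(\cos jg,\sin jg)_{j=2}^{\nu+1}. \]
Discrete Fourier orthogonality gives (i) for $l=0$. Property (ii) holds since $2\nu+3$ is odd.

For $1\le l<L$ let $\Gamma_l$ be a power of $\mathbb Z/2\mathbb Z$ with $n_l^3$ elements. Let each
of the $n_l+n_{l+1}\le7n_l$ coordinates of $(\sqrt{n_l}\,\xi_g,\sqrt{n_{l+1}}\,\eta_g)$ be a
function $g\mapsto\pm\chi(g)$, with a uniformly random sign and a uniformly random character $\chi$
of $\Gamma_l$. All choices are independent. If the characters chosen for $\Gamma_l$ are distinct,
their orthogonality gives (i). This fails with probability at most $25/n_l$.

Each inner product in (iii) is a mean of $n_l$ independent uniform signs. By Hoeffding's inequality,
its modulus exceeds $n_l^{-1/4}$ with probability at most $2\exp(-\sqrt{n_l}/2)$. The space $H_l$
contains at most $2n_l^3$ members of the list. So the total probability of failure is at most
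\[ \sum_{l=1}^L\Bigl(\frac{25}{n_l}+4n_l^6\exp(-\sqrt{n_l}/2)\Bigr)\le\frac{26}{\nu}<1 \]
if $\nu$ is large.
\end{proof}

For a convex body $K=-K$ in $\R^n$, we write $\|\cdot\|_K$ for the norm with unit ball $K$ and also
for the associated operator norm.

\begin{proposition}\label{pr_norm}
There is an absolute constant $\kappa\ge1$ such that, for every sufficiently large $n$, there is a
polytope $K=-K$ in $\R^n$ with nonempty interior and the following properties.
\begin{enumerate}[(i)]
\item For $i=1,2$ we have $\|e_i\|_K\le2$ and $|x_i|\le2\|x\|_K$ for all $x\in\R^n$.
\item Every $n\times n$ matrix $A=(a_{ij})$ with $\|A\|_K\le1$ satisfies
\[ \|A-I\|_K\le\kappa\Bigl(1-\frac{a_{11}+a_{22}}2\Bigr). \]
\end{enumerate}
\end{proposition}
\begin{proof}
The polytope has generators of two kinds. The first kind ties the trace of $A$ on $H_l$ to its trace
on $H_{l+1}$. The second kind bounds $\|A-I\|_K$ by means of the trace on $H_L$.

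{\em Step 1: generators of the first kind.}
We take $\nu$ so large that $3l^2\le(2^l\nu)^{1/4}$ for all $l\ge1$. Fix $b_0\in(0,1/2]$, depending
only on $\nu$, with
\begin{equation}\label{eq_b0}
 (1+b_0^2)\cos\frac{\pi}{2\nu+3}+b_0^2\le1 .
\end{equation}
Let $b_l:=l$ for $1\le l\le L-2$, let $b_{L-1}:=1/2$, and put $a_l:=(1+b_l^2)^{1/2}$. For
$g\in\Gamma_l$ define
\[ x_g:=a_l\xi_g+b_l\eta_g,\qquad f_g:=a_l\xi_g-b_l\eta_g . \]
We claim that
\begin{equation}\label{eq_pair}
 |\scp{f_g,x_{g'}}|\le1\qquad\text{for all }g,g'\in\Gamma_0\cup\dots\cup\Gamma_{L-1}.
\end{equation}
For $g=g'$ the value is $a_l^2-b_l^2=1$. For distinct elements of $\Gamma_0$ we use Lemma
\ref{lem_frames}(ii) and \eqref{eq_b0}. If one index is in $\Gamma_0$ and the other in $\Gamma_1$,
the modulus is at most $b_0a_1\le1$. For distinct elements of $\Gamma_l$ with $l\ge1$, Lemma
\ref{lem_frames}(iii) gives the bound $(a_l^2+b_l^2)n_l^{-1/4}\le3l^2n_l^{-1/4}\le1$. If one index
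is in $\Gamma_{l-1}$ and the other in $\Gamma_l$, with $l\ge2$, it gives the bound
$b_{l-1}a_ln_l^{-1/4}\le1$. In the remaining cases the inner product is zero.

Let $K_0$ be the convex hull of all $\pm x_g$ and the Euclidean unit ball of $H_L$. By Lemma
\ref{lem_frames}(i),
\begin{equation}\label{eq_span}
 \avg_{g\in\Gamma_l}x_g\xi_g^\top=\frac{a_l}{n_l}P_l\qquad(0\le l<L),
\end{equation}
so $K_0$ spans $\R^n$. All $x_g$ and $f_g$ have $H_L$-components of length at most $1/2$. Together
with \eqref{eq_pair} this gives
\begin{equation}\label{eq_K0}
 |\scp{f_g,v}|\le1\quad\text{and}\quad|P_Lv|\le1\qquad\text{for all }v\in K_0\text{ and all }g.
\end{equation}

{\em Step 2: generators of the second kind.}
Put $N:=n_L$ and $\rho:=10^{-5}$. By the usual volume argument there is a set $V\subseteq K_0$ of at
most $5^n\le25^N$ points with $K_0\subseteq V+\frac12K_0$. Iterating this inclusion gives
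$K_0\subseteq2\conv V$.

For each $v\in V$ we choose the vertex set $\Sigma_v$ of a regular simplex with $N+1$ vertices
inscribed in the unit sphere of $H_L$. Thus
\begin{equation}\label{eq_simplex}
 \avg_{s\in\Sigma_v}s=0,\qquad\avg_{s\in\Sigma_v}ss^\top=\frac{P_L}{N}.
\end{equation}
We can arrange that
\begin{equation}\label{eq_sep}
 |\scp{s,s'}|\le1-4\rho\qquad\text{whenever }s\in\Sigma_v,\ s'\in\Sigma_{v'},\ (v,s)\ne(v',s').
\end{equation}
Within one simplex the modulus is $1/N$. Choose the simplices one after another, each as a uniformly
random rotation of a fixed one. Two opposite caps of angular radius $\phi\le\pi/2$ have normalized
measure at most $\sin^{N-1}\phi$, because each has no more area than the hemisphere over its base.
For $\cos\phi=1-4\rho$ we have $\sin\phi<1/100$. So the next simplex violates \eqref{eq_sep} with
probability at most $(N+1)^2\,25^N\,100^{1-N}$, which is less than $1$ for large $N$.

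Now define
\[ x_{v,s}:=s+\rho v\quad(v\in V,\ s\in\Sigma_v),\qquad K:=\conv\{\pm x_g,\ \pm x_{v,s}\}. \]
By \eqref{eq_simplex}, the mean of the $x_{v,s}$ over $s\in\Sigma_v$ is $\rho v$. Hence
\begin{equation}\label{eq_incl}
 \rho\conv V\subseteq K\subseteq2K_0\subseteq4\conv V,
\end{equation}
and $K$ has nonempty interior. Applying \eqref{eq_span} with $l=0$ to $e_1$ and $e_2$ shows that
$\|e_i\|_K\le2$. The first two coordinates of every generator of $K$ have modulus at most
$a_0\le2$. This proves (i).

{\em Step 3: comparison of traces.}
Let $\|A\|_K\le1$, and put $\tau_l:=\tr(P_lA)/n_l$, so that $\tau_0=(a_{11}+a_{22})/2$. By
\eqref{eq_K0} we have $|\scp{f_g,x_{v,s}}|\le1/2+\rho$. In view of \eqref{eq_pair}, every $f_g$ is
therefore bounded by $1$ on $K$. Since $Ax_g\in K$, Lemma \ref{lem_frames}(i) yields
\[ a_l^2\tau_l-b_l^2\tau_{l+1}=\avg_{g\in\Gamma_l}\scp{f_g,Ax_g}\le1=a_l^2-b_l^2 . \]
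This means $1-\tau_{l+1}\le(1+b_l^{-2})(1-\tau_l)$. Consequently
\begin{equation}\label{eq_trace}
 1-\tau_L\le M(1-\tau_0),\qquad\text{where}\quad
 M:=\prod_{l=0}^{L-1}(1+b_l^{-2})\le5(1+b_0^{-2})\prod_{l=1}^\infty(1+l^{-2}).
\end{equation}
The bound on $M$ is finite and does not depend on $n$.

{\em Step 4: from the trace to the norm.}
Fix $v\in V$ and $s\in\Sigma_v$. By \eqref{eq_K0}, $\scp{s,x_{v,s}}\ge1-\rho$. Every other generator
$x$ of $K$ satisfies $\scp{s,x}\le1-3\rho$. For $\pm x_g$ this follows from $|P_Lx_g|\le1/2$, for
$-x_{v,s}$ it is clear, and for the others it follows from \eqref{eq_K0} and \eqref{eq_sep}.

Write $Ax_{v,s}\in K$ as $(1-t)x_{v,s}+tx$, where $t\in[0,1]$ and $x$ is a convex combination of the
other generators. Then $\|(I-A)x_{v,s}\|_K\le2t$ and $\scp{s,(I-A)x_{v,s}}\ge2\rho t$. Thus
\[ \|(I-A)x_{v,s}\|_K\le\rho^{-1}\scp{s,(I-A)(s+\rho v)} . \]
We take the mean over $s\in\Sigma_v$ and use \eqref{eq_simplex} on both sides. This gives
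\[ \rho\,\|(I-A)v\|_K\le\rho^{-1}(1-\tau_L)\qquad\text{for all }v\in V. \]
By \eqref{eq_incl} and \eqref{eq_trace}, $\|I-A\|_K\le4\rho^{-2}M(1-\tau_0)$. In particular
$\tau_0\le1$, and (ii) follows from the bound on $M$.
\end{proof}

\begin{remark}
Step 3 is the argument of Enflo and Davie, who compare consecutive traces up to additive errors. The
normalization $a_l^2-b_l^2=1$ makes the comparison multiplicative for contractions, so that it can
start in dimension two. Adding sharp vertices to a unit ball is a known way to exclude isometries,
see Bellenot \cite{Bel}. Here they are arranged in simplices whose centers run through a scaled net
of the ball, which turns a bound on one trace into a bound on the operator norm. Finite-dimensional
spaces on which all projections of intermediate rank have large norm were constructed by Szarek
\cite{Sza}.
\end{remark}

In the next theorem, $\|T-I\|$ is the operator norm induced by the norm of $Y$.

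\begin{theorem}[polyhedral cones]\label{th_main}
There is an absolute constant $\eps_0>0$ with the following property. For every sufficiently large
$q$ there are a pointed polyhedral cone $C\subseteq\R^q$, a point $c\in\Int C$, and a normalized
problem \eqref{P} with $U=Y$, $D=C$, linear $F$ and $G$, three polytopes as pieces and a Slater
point, such that $\Phi(I)=\bar p$ and
\begin{equation}\label{eq_main}
 h_{\Phi(T)}(0)\le h_{\bar p}(0)-\eps_0\min\{1,\|T-I\|\}\qquad\text{for all }T\in\LL_+ .
\end{equation}
In particular, $d_q=\tilde d=\bar p$, whereas $\gap(d_{q-1},\bar p)\ge\eps_0$.
\end{theorem}
\begin{proof}
Let $n:=q-1$, take $K$ from Proposition \ref{pr_norm}, and let $K^\circ$ be its polar. In
$Y=\R\times\R^n$ put
\[ C:=\{(t,z)\mid\|z\|_{K^\circ}\le t\},\qquad c:=(1,0). \]
Then $C^+=\{(t,x)\mid\|x\|_K\le t\}$. The norm of $Y$ is $|t|+\|z\|_{K^\circ}$, and its dual norm is
$\|(t,x)\|_*=\max\{|t|,\|x\|_K\}$. The vectors
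\[ \lambda_1:=(1,e_1/2),\qquad\lambda_2:=(1,e_2/2),\qquad\lambda_3:=(1,0) \]
belong to $B$, and we take their test problem. By Lemma \ref{lem_test}, $\Phi(I)=\bar p$ and
$h_{\bar p}(0)=0$.

Let $T\in\LL_+$ and $\eps:=-\psi(T,0)$, which is nonnegative by weak duality. Suppose first that
$\eps\le1/100$. Write
\[ T^\top(t,x)=(\alpha t+\scp{f,x},\ tw+Ax). \]
Since $T^\top$ maps $C^+$ into itself,
\begin{equation}\label{eq_pos}
 \|w+Ax\|_K\le\alpha+\scp{f,x}\qquad\text{for all }x\in K.
\end{equation}
Using this for $x$ and $-x$, we see that $\|w\|_K$, $\|f\|_{K^\circ}$ and $\|A\|_K$ are at most
$\alpha$. So $T^\top$ has norm at most $2\alpha$, and Lemma \ref{lem_test} gives
\[ \|T^\top\lambda_j-\lambda_j\|_*\le(8\alpha+6)\eps\qquad(j=1,2,3). \]
The first coordinate for $j=3$ shows that $\alpha\le2$. Hence the right-hand side is at most
$\theta:=22\eps<1$, and
\[ |\alpha-1|\le\theta,\qquad\|w\|_K\le\theta,\qquad\|Ae_i-e_i\|_K\le4\theta\quad(i=1,2). \]
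Thus $\alpha>0$, and $a_{11},a_{22}\ge1-8\theta$ by Proposition \ref{pr_norm}(i). Part (ii), applied
to $A/\alpha$, yields
\[ \|A-\alpha I\|_K\le\kappa(\alpha-1+8\theta)\le9\kappa\theta . \]
For $\|x\|_K=1$, inequality \eqref{eq_pos} now gives
$\scp{f,x}\ge\|Ax\|_K-\theta-\alpha\ge-(9\kappa+1)\theta$. So both $\|f\|_{K^\circ}$ and $\|A-I\|_K$
are at most $(9\kappa+1)\theta$. An operator and its adjoint have the same norm, and we conclude
that
\[ \|T-I\|\le(9\kappa+2)\theta=\eps/\eps_0,\qquad\text{where }\eps_0:=\frac1{22(9\kappa+2)} . \]
This proves \eqref{eq_main} for $\eps\le1/100$. For larger $\eps$, including $\eps=+\infty$, it
holds because $\eps_0\le1/100$.

Finally, a singular operator $T$ satisfies $\|T-I\|\ge1$. Taking the supremum in \eqref{eq_main}
over the singular $T\in\LL_+$ gives $h_{d_{q-1}}(0)\le h_{\bar p}(0)-\eps_0$.
\end{proof}

\begin{remark}
The problems in Theorem \ref{th_main} satisfy the convexity and Slater assumptions of
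\cite[Theorems 2.7 and 4.3]{HLRT} on each of their three pieces, and the conclusion for operators
remains true. The reduction to vectors fails, even with $q-1$ vectors and freely chosen directions.
Our constant $\eps_0$ is very small, and we have not tried to optimize it. The construction uses the
same special cone for objective and constraints. We do not know the order of the worst gap when $C$
is arbitrary and $D=\R^m_+$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bel} S.~F. Bellenot. Banach spaces with trivial isometries.
{\em Israel J. Math.}, 56:89--96, 1986.

\bibitem{BPSS} M.~Brun, T.~Perini, S.~Sinha, and A.~J. Schaefer. On the strength of Lagrangian
duality in multiobjective integer programming. {\em Math. Program.}, pages 683--715, 2025.
doi:10.1007/s10107-024-02121-z.

\bibitem{Cor} H.~W. Corley. Existence and Lagrangian duality for maximizations of set-valued
functions. {\em J. Optim. Theory Appl.}, 54:489--501, 1987.

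\bibitem{Dav} A.~M. Davie. The approximation problem for Banach spaces.
{\em Bull. London Math. Soc.}, 5:261--266, 1973.

\bibitem{DL} N.~Dinh and D.~H. Long. New representations of epigraphs of conjugate mappings and
Lagrange, Fenchel--Lagrange duality for vector optimization problems. arXiv:2105.13299, 2021.

\bibitem{DSS} A.~Dunbar, S.~Sinha, and A.~J. Schaefer. Relaxations and duality for multiobjective
integer programming. {\em Math. Program.}, pages 577--616, 2024. doi:10.1007/s10107-023-02022-7.

\bibitem{Enf} P.~Enflo. A counterexample to the approximation problem in Banach spaces.
{\em Acta Math.}, 130:309--317, 1973.

\bibitem{GM} F.~Garc\'ia-Casta\~no and M.~\'A. Melguizo-Padial. Process-based Lagrange multipliers
for nonconvex set-valued optimization. arXiv:2602.06186, 2026.

\bibitem{GW} C.~Gerth and P.~Weidner. Nonconvex separation theorems and some applications in vector
optimization. {\em J. Optim. Theory Appl.}, 67:297--320, 1990.

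\bibitem{HHLRS} A.~H. Hamel, F.~Heyde, A.~L\"ohne, B.~Rudloff, and C.~Schrage. Set optimization --
a rather short introduction. arXiv:1404.5928, 2014.

\bibitem{HL} A.~H. Hamel and A.~L\"ohne. Lagrange duality in set optimization.
{\em J. Optim. Theory Appl.}, 161:368--397, 2014.

\bibitem{HLRT} E.~Hern\'andez, A.~L\"ohne, L.~Rodr\'iguez-Mar\'in, and C.~Tammer. Lagrange duality,
stability and subdifferentials in vector optimization. arXiv:1211.0419, 2012.

\bibitem{KT} A.~Kartowsky and I.~Tal. Greedy-merge degrading has optimal power-law.
{\em IEEE Trans. Inform. Theory}, 65:917--934, 2019.

\bibitem{Kor} P.~P. Korovkin. {\em Linear Operators and Approximation Theory}.
Hindustan Publishing, Delhi, 1960.

\bibitem{Loe} A.~L\"ohne. {\em Vector Optimization with Infimum and Supremum}.
Springer, Berlin, 2011.

\bibitem{Luc} D.~T. Luc. {\em Theory of Vector Optimization}. Springer, Berlin, 1989.

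\bibitem{Sza} S.~J. Szarek. The finite dimensional basis problem with an appendix on nets of
Grassmann manifolds. {\em Acta Math.}, 151:153--179, 1983.

\bibitem{Vid} V.~S. Videnskii. On an exact inequality for linear positive operators of finite rank
(in Russian). {\em Dokl. Akad. Nauk Tadzhik. SSR}, 24:715--717, 1981.

\end{thebibliography}

\end{document}
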